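# A SHORT PROOF OF CONVERGENCE FOR AN INERTIAL RELAXED CQ ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Gibali, Mai and Vinh for their inertial self-adaptive relaxed CQ algorithm. As in their theorem, the split feasibility problem has a solution, its sets are level sets of convex functions whose subdifferentials are bounded on bounded sets, and the relaxation parameters stay away from 0 and 4. One positive definite quadratic form controls both feasibility residuals, and one induction handles the inertia. The same estimate proves their strong convergence theorem for a Mann-type variant, without a case distinction and under a weaker condition on the Mann parameters.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The Split Feasibility Problem (SFP) of Censor and Elfving [5] asks for an element of

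$$\Omega:=\{x\in C: Ax\in Q\}. \tag{1}$$

Throughout, we assume that $\Omega\neq\emptyset$.

Byrne's CQ algorithm [3] iterates the map $P_C(I-\lambda A^*(I-P_Q)A)$ with $0<\lambda<2/\|A\|^2$. When $C$ and $Q$ are level sets of convex functions, Yang [13] replaced them by half-spaces, so that the projections become explicit. López et al. [8] chose $\lambda$ from the current residual, which removes the need to know $\|A\|$.

Gibali, Mai and Vinh [7] combined these ideas with the inertial step of Alvarez and Attouch [1]. Their main result [7, Theorem 3.3] gives weak convergence to a point of $\Omega$. It requires subdifferentials that are bounded on bounded sets, and relaxation parameters $\rho_k\in(0,4)$ with $\liminf\rho_k(4-\rho_k)>0$.

Their proof treats the two constraints in turn. A descent inequality and a lemma on inertial recursions from [9] show that the residual for $Q$ vanishes. A second chain of estimates deals with the residual for $C$, and Opial's lemma [11] finishes the argument. This suggests the following question.

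**Question 1.** Can a single estimate handle both constraints and give a short proof of the theorem from first principles?

We show that it can. Suppose that a CQ step moves $w$ to $v$. Put $s=\|w-v\|$, and let $t$ be the normalized residual for $Q$ defined in Section 3. Then, for $z\in\Omega$,

$$\|w-z\|^2-\|v-z\|^2\ \ge\ s^2-2\rho st+4\rho t^2 .$$

This quadratic form has determinant $\rho(4-\rho)$. The hypothesis of the theorem therefore says exactly that the forms are uniformly positive definite, so $s$ and $t$ vanish together.

The inequality is implicit in [7, (41)], but the next step there eliminates $s$, which then has to be estimated again. The simplification comes from keeping $s$, and from carrying the whole decrease through the induction that controls the inertia. That induction adapts the geometric series argument of [1], and the last lines of our proof are Opial's argument [11]. Both are written out in full.

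Section 2 lists the textbook facts that we use. Section 3 states the algorithm and proves weak convergence, and Section 4 treats the Mann-type variant. Section 5 compares the proofs with earlier ones.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use three standard facts about a real Hilbert space; see, e.g., [2].

1. The metric projection onto a nonempty closed convex set $K$ satisfies
$$\langle x-P_Kx,\ P_Kx-y\rangle\ge 0\qquad\text{for all } x \text{ and all } y\in K. \tag{2}$$
2. A lower semicontinuous convex function is weakly lower semicontinuous.
3. A bounded sequence has a weakly convergent subsequence. Hence it converges weakly if it has only one weak cluster point.

Expanding the squares gives, for all vectors $a,b$ and all $\alpha\in\mathbb R$,

$$\|a+\alpha(a-b)\|^2=\|a\|^2+\alpha\big(\|a\|^2-\|b\|^2\big)+\alpha(1+\alpha)\|a-b\|^2. \tag{3}$$

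## 3. The self-adaptive relaxed CQ algorithm

### 3.1. The algorithm

As in [7], we assume from now on that

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\}, \tag{4}$$

where $c$ and $q$ are real-valued, convex and lower semicontinuous, and $\partial c$ and $\partial q$ are bounded on bounded sets.

Given $w^k\in H_1$, choose $\xi^k\in\partial c(w^k)$ and $\zeta^k\in\partial q(Aw^k)$, and put

$$C_k=\{x: c(w^k)\le\langle\xi^k,w^k-x\rangle\},\qquad Q_k=\{y: q(Aw^k)\le\langle\zeta^k,Aw^k-y\rangle\}. \tag{5}$$

These sets are closed and convex, and the subgradient inequality gives $C\subseteq C_k$ and $Q\subseteq Q_k$. The *CQ step* from $w^k$ to $v^k$ is

$$r^k=Aw^k-P_{Q_k}Aw^k,\qquad \lambda_k=\frac{\rho_k\|r^k\|^2}{2\eta_k^2},\qquad v^k=P_{C_k}(w^k-\lambda_kA^*r^k), \tag{6}$$

where $0<\rho_k<4$ and $\eta_k>0$. The two algorithms of [7] choose $\eta_k$ differently. We only need that

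$$\eta_k\ge\|A^*r^k\|,\qquad\text{and } \{\eta_k\} \text{ is bounded if } \{w^k\} \text{ is bounded.} \tag{7}$$

Both convergence theorems assume that

$$\liminf_{k\to\infty}\rho_k(4-\rho_k)>0. \tag{8}$$

**Algorithm 1** ([7, Algorithm 1]).

**Initialization:** Take $x^0,x^1\in H_1$, $\theta\in[0,1)$, $\rho_k\in(0,4)$, and $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$.

**Iterative Step:** For $k\ge1$, pick $\alpha_k$ with

$$0\le\alpha_k\le\theta,\qquad \alpha_k\|x^k-x^{k-1}\|^2\le\epsilon_k. \tag{9}$$

Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$, perform (6) with $\eta_k=\max\{1,\|A^*r^k\|\}$, and set $x^{k+1}=v^k$.

**Stop Criterion:** Terminate when $x^{k+1}=w^k$.

**Remark 1.** In the notation of [7], $\frac12\|r^k\|^2=f_k(w^k)$ and $A^*r^k=\nabla f_k(w^k)$, and (9) is the rule [7, (30)]. We do not need the requirement $x^0,x^1\in C$ made there. Condition (7) holds because, for $z\in\Omega$, we have $Az\in Q_k$ and hence $\|r^k\|\le\|Aw^k-Az\|$.

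### 3.2. Convergence analysis

The following lemma concerns the CQ step alone, so the points $w^k$ in it are arbitrary.

**Lemma 3.1.** *Assume (6) and (7), fix $z\in\Omega$, and put*
$$D_k:=\|w^k-z\|^2-\|v^k-z\|^2 .$$

1. *$D_k\ge0$ for all $k$.*
2. *Suppose that (8) holds and $\{w^k\}$ is bounded. If $D_k\to0$ and $w^k\rightharpoonup\bar x$ along a subsequence, then $w^k-v^k\to0$ along that subsequence, and $\bar x\in\Omega$.*

*Proof.* Put $s_k=\|w^k-v^k\|$ and $t_k=\|r^k\|^2/(2\eta_k)$. Then $\lambda_k\|r^k\|^2=2\rho_kt_k^2$ and $\lambda_k\|A^*r^k\|\le\rho_kt_k$. We apply (2) first with $z\in C_k$ and then with $Az\in Q_k$:

$$
\begin{aligned}
\langle w^k-v^k,v^k-z\rangle
&\ge\lambda_k\langle r^k,Av^k-Az\rangle
\ge\lambda_k\langle r^k,Av^k-P_{Q_k}Aw^k\rangle\\
&=\lambda_k\|r^k\|^2-\lambda_k\langle A^*r^k,w^k-v^k\rangle
\ge2\rho_kt_k^2-\rho_ks_kt_k .
\end{aligned}
$$

Therefore

$$D_k=s_k^2+2\langle w^k-v^k,v^k-z\rangle\ \ge\ (s_k-\rho_kt_k)^2+\rho_k(4-\rho_k)t_k^2, \tag{10}$$

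which proves the first claim.

Along the subsequence in the second claim, (8) and (10) give $t_k\to0$ and $s_k\to0$. By (7), also $\|r^k\|^2=2\eta_kt_k\to0$. Since $v^k\in C_k$ and $P_{Q_k}Aw^k\in Q_k$, definition (5) yields

$$c(w^k)\le\|\xi^k\|\,s_k,\qquad q(Aw^k)\le\|\zeta^k\|\,\|r^k\|. \tag{11}$$

The subgradients are bounded, and $c$ and $q\circ A$ are weakly lower semicontinuous. Hence $c(\bar x)\le0$ and $q(A\bar x)\le0$. ∎

We can now prove [7, Theorem 3.3].

**Theorem 3.2.** *Let $\Omega\ne\emptyset$, let $C$ and $Q$ be as in (4) with $\partial c$ and $\partial q$ bounded on bounded sets, and assume (8). Then every infinite sequence $\{x^k\}$ generated by Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* Fix $z\in\Omega$ and put $\phi_k=\|x^k-z\|^2$. Define $e_0=\phi_1$ and $e_k=\theta e_{k-1}+2\epsilon_k$. These numbers are nonnegative, and summing geometric series gives
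$$\sum_{k\ge0}e_k=\frac{\phi_1+2\sum_{k\ge1}\epsilon_k}{1-\theta}<\infty .$$

The inequality $\phi_k-\phi_{k-1}\le e_{k-1}$ holds for $k=1$. Whenever it holds, (3) and (9) give

$$\phi_{k+1}+D_k=\|w^k-z\|^2\le\phi_k+\alpha_k(\phi_k-\phi_{k-1})+2\epsilon_k\le\phi_k+e_k. \tag{12}$$

Since $D_k\ge0$, it then holds for $k+1$, so (12) is true for all $k\ge1$. Thus the nonnegative sequence $\phi_k+\sum_{j\ge k}e_j$ decreases by at least $D_k$ at step $k$. It follows that $\{\phi_k\}$ converges and $D_k\to0$, for every $z\in\Omega$.

In particular, $\{x^k\}$ is bounded. Since $\|w^k-x^k\|^2\le\epsilon_k\to0$, Lemma 3.1 places all its weak cluster points in $\Omega$. If $\bar x$ and $\bar y$ are two of them, then
$$2\langle x^k,\bar x-\bar y\rangle=\|x^k-\bar y\|^2-\|x^k-\bar x\|^2+\|\bar x\|^2-\|\bar y\|^2$$
converges. Passing to the two subsequences gives $\langle\bar x,\bar x-\bar y\rangle=\langle\bar y,\bar x-\bar y\rangle$, that is, $\bar x=\bar y$. Hence $\{x^k\}$ converges weakly to a point of $\Omega$. ∎

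**Remark 2.** If Algorithm 1 stops at step $k$, then $s_k=D_k=0$. By (10), $r^k=0$, and (11) shows that $w^k\in\Omega$.

## 4. Strong convergence theorem

Lemma 3.1 also applies to the Mann-type variant.

**Algorithm 2** ([7, Algorithm 2]).

**Initialization:** Take $x^0,x^1\in H_1$, $\theta\in[0,1)$, $\rho_k\in(0,4)$, $\beta_k,\gamma_k\in(0,1)$ and $\epsilon_k\ge0$, with
$$\gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\epsilon_k/\gamma_k\to0 .$$

**Iterative Step:** For $k\ge1$, pick $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|\le\epsilon_k$. Put
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad \eta_k=\big(\|A^*r^k\|^2+\|w^k-P_{C_k}w^k\|^2\big)^{1/2}.$$
Terminate if $\eta_k=0$. Otherwise perform (6) and set
$$x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k .$$

**Remark 3.** Let $z\in\Omega$. Condition (7) follows from $\|r^k\|\le\|Aw^k-Az\|$ and $\|w^k-P_{C_k}w^k\|\le\|w^k-z\|$. If $\eta_k=0$, then $w^k\in C_k$, and (2) gives $\|r^k\|^2\le\langle A^*r^k,w^k-z\rangle=0$, so $Aw^k\in Q_k$. By (5), the algorithm then stops at a point $w^k\in\Omega$.

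**Theorem 4.1.** *Let $\Omega$, $C$, $Q$ and $\{\rho_k\}$ be as in Theorem 3.2. Assume that $\liminf\beta_k>0$ and that $\beta_k+\gamma_k\le1$ for all large $k$. Then every infinite sequence generated by Algorithm 2 converges strongly to the minimum-norm element of $\Omega$.*

The hypothesis $\inf\beta_k(1-\beta_k-\gamma_k)>0$ of [7, Theorem 4.2] implies both conditions on $\beta_k$, so that theorem is a special case.

*Proof.* The set $\Omega$ is nonempty, closed and convex. Put $z=P_\Omega0$ and $\phi_k=\|x^k-z\|^2$, and consider only $k$ so large that $\beta_k+\gamma_k\le1$. Write
$$x^{k+1}-z=y^k-\gamma_kz,\qquad y^k:=(1-\beta_k-\gamma_k)(w^k-z)+\beta_k(v^k-z).$$
The vector $y^k$ is a convex combination of $w^k-z$, $v^k-z$ and $0$, and $D_k\ge0$. Hence

$$\|y^k\|\le(1-\gamma_k)\|w^k-z\|,\qquad \|y^k\|^2\le(1-\gamma_k)\|w^k-z\|^2-\beta_kD_k. \tag{13}$$

As $\|w^k-x^k\|\le\epsilon_k$, the first inequality gives
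$$\|x^{k+1}-z\|\le(1-\gamma_k)\|x^k-z\|+\gamma_k\big(\|z\|+\epsilon_k/\gamma_k\big).$$
By induction $\{x^k\}$ is bounded. So is $\{w^k\}$, and $\|w^k-z\|^2\le\phi_k+M\epsilon_k$ for some constant $M\ge0$.

Next, $\|y^k\|^2\ge\phi_{k+1}+2\gamma_k\langle z,x^{k+1}-z\rangle$. Together with the second inequality in (13), this gives

$$\phi_{k+1}\le(1-\gamma_k)\phi_k+\gamma_kb_k,\qquad b_k:=2\langle z,z-x^{k+1}\rangle+\frac{M\epsilon_k-\beta_kD_k}{\gamma_k}. \tag{14}$$

Fix $\delta>0$. We claim that $b_k\le\delta$ for all large $k$. Otherwise there is a subsequence along which $b_k>\delta$ and $w^k\rightharpoonup\bar x$ for some $\bar x$. Along it,
$$0\le\beta_kD_k\le M\epsilon_k+2\gamma_k\langle z,z-x^{k+1}\rangle\to0,$$
so $D_k\to0$. By Lemma 3.1, $\bar x\in\Omega$ and $x^{k+1}-w^k=\beta_k(v^k-w^k)-\gamma_kw^k\to0$ along the subsequence. The definition of $b_k$ now gives $\delta\le2\langle z,z-\bar x\rangle$. But $\langle z,z-\bar x\rangle\le0$ by (2), a contradiction.

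Thus there is an $N$ such that $\phi_{k+1}-\delta\le(1-\gamma_k)(\phi_k-\delta)$ for all $k\ge N$. Since $\sum_k\gamma_k=\infty$,
$$\phi_{n+1}-\delta\le(\phi_N-\delta)\prod_{k=N}^n(1-\gamma_k)\to0 .$$
As $\delta>0$ was arbitrary, $\phi_k\to0$. ∎

## 5. Comparison with earlier proofs

**Weak convergence.** The closest proof is that of [7]. Ours keeps its classical Fejér–Opial outline and removes three of its parts.

- The separate argument for $\|x^{k+1}-w^k\|\to0$ in [7, (61)–(67)] disappears, because (10) controls this distance along with the other residual.
- In [7, (49)–(53)], the decrease is dropped, an inertial lemma is quoted, and the recursion is used again to recover the decrease. The induction (12) gives convergence of the distances and $D_k\to0$ together.
- No property of the functions $f_k$ is used. Two applications of (2) and the bound in Remark 1 replace the firm nonexpansiveness of $I-P_{Q_k}$ and the Lipschitz continuity of $\nabla f_k$.

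General operator theory offers another approach. Combettes and Glaudin [6, Example 2.5 and Theorem 3.1] treat inertial iterations of quasinonexpansive operators, but leave the feasibility of weak cluster points as a hypothesis. For CQ methods without inertia, Cegielski, Reich and Zalas [4] obtain this feasibility by following strong quasi-nonexpansiveness and weak regularity through subgradient projections, Landweber transforms and products. For the present algorithm, (10) and (11) take the place of that operator calculus.

**Strong convergence.** The proof in [7] distinguishes whether $\{\phi_k\}$ is eventually monotone, and uses Maingé's subsequence lemma [10] when it is not. Keeping $D_k$ inside $b_k$ in (14) avoids this distinction. That device is known from the literature on Halpern-type methods, and we do not claim it. The final product estimate is the usual proof of Xu's lemma [12]. The condition on $\beta_k$ can be weakened because (10) already controls $\|w^k-v^k\|$, whereas [7] extracts this control from the Mann average, with the factor $\beta_k(1-\beta_k-\gamma_k)$.

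## Conclusions

Condition (8) makes the decrease in a relaxed CQ step dominate a uniformly positive definite form in the two residuals. With this observation, both convergence theorems of [7] follow, under their original hypotheses, from one lemma and elementary recursions.
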